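# Two parameters suffice for the stability of closedness of convex cones under linear mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borwein and Moors proved that the linear mappings from $\mathbb R^n$ into $\mathbb R^m$ that stably preserve the closedness of a given closed convex cone are dense. We show that this remains true on every translate of one polynomial surface, which does not depend on the cone. Let $H(z)$ be the $m\times n$ matrix with entries $\operatorname{Re}z^{j+k-1}/(j+k-1)$. For every $T$ and every closed convex set, $T+H(z)$ stably preserves closedness for all $z\in\mathbb C$ outside a closed set covered by countably many Lipschitz graphs. A quantitative version holds with constants independent of $T$ and of the set. If $2\le m<n$ and $n\ge4$, no $C^2$ curve can replace $H$. In these dimensions, a curve with Lipschitz derivative can always give a dense open set of good parameters, but cannot always give full measure. With any weaker modulus of continuity for the derivative, full measure is possible.

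**AMS subject classification:** Primary 47N10; Secondary 52A20, 90C25, 90C31.

**Keywords:** closed convex cone; linear mapping; stability; structured perturbation; conic duality.

## 1 Introduction

We write $L(\mathbb R^n,\mathbb R^m)$ for the space of linear mappings with the operator norm, and identify its members with matrices. The *dual* of a cone $K$ is $K^+:=\{y:\langle y,x\rangle\ge0\text{ for all }x\in K\}$, and the recession cone of a closed convex set $C$ is $\operatorname{rec}C$. Given nonempty closed convex sets $C\subseteq\mathbb R^n$ and $D\subseteq\mathbb R^m$, put

$$\rho(T):=\inf\{\|S-T\|: S(C)+D\text{ is not closed}\},$$

with $\inf\varnothing=\infty$. We call $T$ *stable* if $\rho(T)>0$. The basic case is that of a cone $C$ and $D=\{0\}$. A *Lipschitz graph* is a rotated copy of the graph of a Lipschitz function from $\mathbb R$ to $\mathbb R$. A mapping is $C^{1,1}$ if its derivative is locally Lipschitz.

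Closedness of linear images underlies conic duality. For example, if $K\subseteq\mathbb R^m$ is a closed convex cone, then the Farkas identity

$$(A^{-1}K)^+=A^*(K^+)\tag{1}$$

holds exactly when its right side is closed [14, Corollary 16.3.2]. Criteria for an individual mapping are given in [11, 12].

The main theorem of Borwein and Moors [3] says that, in the basic case, the stable mappings are dense. They later showed that the unstable mappings form a $\sigma$-porous set [4], and Dinh and Pham [6] extended this to closed convex sets. See also [7] for genericity in conic programming and [8] for the semidefinite cone. These results allow all $mn$ entries of the matrix to move. They give no information about a prescribed low-dimensional family of perturbations, which might lie entirely in the exceptional set.

In this paper we ask how many parameters are needed if the perturbations must be chosen before the mapping and the cone are known. We identify $\mathbb R^2$ with $\mathbb C$ and set

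$$H(z):=\left(\frac{\operatorname{Re}z^{j+k-1}}{j+k-1}\right)_{1\le j\le m,\ 1\le k\le n},\qquad N:=m+n-1.$$

Theorem 1 shows that, for all $C$, $D$ and $T$, the mapping $T+H(z)$ is stable outside a closed set of parameters of dimension at most one. It also bounds, independently of $C$, $D$ and $T$, the size of the set where $\rho$ is small. The theorems of [3, 4, 6] follow from it.

Theorem 2 shows that two is the least possible number of smooth parameters when $2\le m<n$ and $n\ge4$. It also shows that the result is not a matter of general position: a generic family with fewer than $\min(m,n-m)$ parameters fails. Theorems 2 and 3 together determine how rough a curve must be if one parameter is to suffice.

Restricted perturbations have been studied for other purposes. Lewis [10] treats the structured distance to ill-posedness of a given conic system. Bolte, Hochart and Pauwels [2] restore constraint qualifications for semialgebraic inequalities by a one-parameter shift of the right-hand side. Our proof borrows two ideas. First, $H$ is the real part of a holomorphic curve whose derivative has rank one; such curves arise classically from osculating spaces, see [9]. Second, we sort points by the scales at which a polynomial resembles a monomial, in the spirit of the quantitative stratification in [5].

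## 2 Two Limiting Examples

Linear spaces of perturbations are the first candidates, but their dimension has to grow with $n$.

**Example 1** Let $x_0,x_1,x_2\in\mathbb R^n$ be linearly independent modulo a subspace $W$, and consider the closed convex cone

$$K:=W+\{\xi_0x_0+\xi_1x_1+\xi_2x_2:\ \xi_0,\xi_2\ge0,\ \xi_1^2\le\xi_0\xi_2\}.$$

If $Tx_0\in T(W)$, and $Tx_1,Tx_2$ are linearly independent modulo $T(W)$, then

$$T(K)=T(W)+\{\xi_1Tx_1+\xi_2Tx_2:\ \xi_2>0\text{ or }\xi_1=\xi_2=0\},$$

which is not closed.

Now let $2\le m<n$, and let $\mathcal V\subseteq L(\mathbb R^n,\mathbb R^m)$ be a subspace of dimension less than $n/m$. Its members annihilate a common vector $x_0\neq0$. Take $W=\{0\}$, and choose $T$ with $Tx_0=0$ and $Tx_1,Tx_2$ independent. Then $(T+S)(K)$ fails to be closed for every small $S\in\mathcal V$. □

**Example 2** For general $C$ and $D$ the requirement is stronger. Let $n\ge2$ and $\dim\mathcal V<\max(m,n)$. Fixing one vector and solving for the other, we find nonzero $x,y$ with $\langle y,Sx\rangle=0$ for all $S\in\mathcal V$. Choose $x'$ independent of $x$, and $T$ with $Tx=0$ and $Tx'=y$. Put

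$$C:=\{\xi x+\eta x':\xi>0,\ \xi\eta\ge1\},\qquad D:=y^\perp.$$

For every small $S\in\mathcal V$, the set $(T+S)(C)+D$ is the open half-space $\{w:\langle y,w\rangle>0\}$. □

## 3 Preliminary Results

Let $K\subseteq\mathbb R^n$ and $Q\subseteq\mathbb R^m$ be closed convex cones. Denote by $\Sigma(K,Q)$ the set of all $T$ for which there are unit vectors $x,y$ with

$$x\in K,\qquad -Tx\in Q,\qquad y\in Q^+,\qquad T^*y\in K^+.\tag{2}$$

This is the usual set of ill-posed data for a pair of homogeneous conic systems; compare [1, 13]. It is closed, by compactness of the unit spheres. By separation, $T\notin\Sigma(K,Q)$ if and only if

$$\{x\in K:-Tx\in Q\}=\{0\}\qquad\text{or}\qquad T(K)+Q=\mathbb R^m.\tag{3}$$

The first proposition is a standard recession argument.

**Proposition 1** *Let $K:=\operatorname{rec}C$ and $Q:=\operatorname{rec}D$. Then $\rho(T)\ge\operatorname{dist}(T,\Sigma(K,Q))$ for every $T$.*

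**Proof:** Suppose that $Sc_j+d_j\to w\notin S(C)+D$, with $c_j\in C$ and $d_j\in D$. Then $\|c_j\|\to\infty$. Along a subsequence, $c_j/\|c_j\|$ converges to a unit vector $x\in K$, and $d_j/\|c_j\|\to-Sx\in Q$, by [14, Theorem 8.2]. Also $S(K)+Q\ne\mathbb R^m$, since otherwise $S(C)+D=\mathbb R^m$. Thus $S\in\Sigma(K,Q)$. □

The next notion removes the cones from the problem. We call a family $(T_s)_{s\in E}$ of mappings *linked* if there are unit vectors $x_s,y_s$ such that

$$\langle y_s,(T_s-T_t)x_t\rangle\ge0\qquad\text{for all }s,t\in E.$$

**Proposition 2** *(i) Every family of members of $\Sigma(K,Q)$ is linked.*

*(ii) If $(T_s)$ is linked, $T$ is arbitrary and $X,Y$ are invertible, then $(T+YT_sX)$ is linked.*

*(iii) For each $k$, the linked $k$-tuples form a closed set.*

**Proof:** For (i), choose $x_s,y_s$ as in (2). Then $\langle y_s,T_sx_t\rangle\ge0\ge\langle y_s,T_tx_t\rangle$. For (ii), normalize $X^{-1}x_s$ and $(Y^*)^{-1}y_s$. Part (iii) follows from compactness of the unit spheres. □

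We now compute these pairings for $H$. For $\alpha=(\alpha_0,\dots,\alpha_{m-1})\in\mathbb C^m$, $\beta=(\beta_0,\dots,\beta_{n-1})\in\mathbb C^n$ and $h\in\mathbb C$, let

$$\Phi(\alpha,\beta,h):=\operatorname{Re}\sum_{j,k}\gamma_{jk}\alpha_j\beta_kh^{j+k+1},\qquad\gamma_{jk}:=\frac{j!\,k!}{(j+k+1)!}\in\Big[\frac1{N!},1\Big].$$

**Proposition 3** *Given $y\in\mathbb R^m$, $x\in\mathbb R^n$ and $s,t\in\mathbb C$, define $\alpha$ and $\beta$ by the polynomial identities*

$$p(w):=\sum_{j=1}^m y_jw^{j-1}=\sum_{j=0}^{m-1}\alpha_j(s-w)^j,\qquad q(w):=\sum_{k=1}^n x_kw^{k-1}=\sum_{k=0}^{n-1}\beta_k(w-t)^k.$$

*Then $\langle y,(H(s)-H(t))x\rangle=\Phi(\alpha,\beta,s-t)$.*

**Proof:** Since $x$ and $y$ are real, the left side is $\operatorname{Re}\int_t^sp(w)q(w)\,dw$. Euler's beta integral gives $\int_t^s(s-w)^j(w-t)^k\,dw=\gamma_{jk}(s-t)^{j+k+1}$. □

When one term dominates, $\Phi$ is negative on a whole sector. Fix

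$$\kappa:=\frac1{12\,mn\,N!},\qquad\varphi:=\frac{\pi}{3N}.$$

**Proposition 4** *Let $0\le a<m$ and $0\le b<n$, let $\lambda,\mu\in\mathbb C\setminus\{0\}$, and choose $\theta$ so that $\lambda\mu e^{i(a+b+1)\theta}$ is real and negative. Suppose that $h=re^{i\psi}$ with $r>0$ and $|\psi-\theta|\le\varphi$, and that*

$$\begin{aligned}|\alpha_a-\lambda|&\le\kappa|\lambda|,&|\alpha_j|r^j&\le\kappa|\lambda|r^a\quad(j\ne a),\\|\beta_b-\mu|&\le\kappa|\mu|,&|\beta_k|r^k&\le\kappa|\mu|r^b\quad(k\ne b).\end{aligned}\tag{4}$$

*Then $\Phi(\alpha,\beta,h)\le-|\lambda\mu|r^{a+b+1}/(4N!)$.*

**Proof:** Put $\Delta:=|\lambda\mu|r^{a+b+1}$. The term with index $(a,b)$ differs from $\gamma_{ab}\lambda\mu h^{a+b+1}$ by at most $3\kappa\Delta$, and every other term has modulus at most $3\kappa\Delta$. The total error is at most $3mn\kappa\Delta=\Delta/(4N!)$. Since $(a+b+1)|\psi-\theta|\le\pi/3$, the real part of $\gamma_{ab}\lambda\mu h^{a+b+1}$ is at most $-\Delta/(2N!)$. □

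## 4 The Main Results

The following lemma contains most of the work. No continuity or measurability is assumed of the vectors $x_s,y_s$.

**Lemma 1** *Let $E\subseteq\mathbb C$ and $\eta\ge0$, and suppose that there are unit vectors $x_s,y_s$ with*

$$\langle y_s,(H(s)-H(t))x_t\rangle\ge-\eta\qquad\text{for all }s,t\in E.$$

*(i) If $\eta=0$, then $E$ is covered by countably many Lipschitz graphs.*

*(ii) If $E\subseteq\{|z|\le R\}$, $0<\delta\le1/2$ and $\eta\le2\delta^N$, then $E$ is covered by at most $M\delta^{-1}(\log(1/\delta))^{N-1}$ sets of diameter at most $\delta$, where $M$ depends only on $m$, $n$ and $R$.*

**Proof:** Let $\alpha(s)$ and $\beta(s)$ be the coefficient vectors at $s$ that Proposition 3 associates with $y_s$ and $x_s$. They are nonzero, and $\Phi(\alpha(s),\beta(t),s-t)\ge-\eta$ on $E\times E$.

(i) Multiply $\alpha(s)$ and $\beta(s)$ by positive numbers so that their first nonzero coordinates, say $\alpha_a(s)$ and $\beta_b(s)$, have modulus one. Divide $E$ into countably many pieces, each with the following properties for some integer $l\ge1$:

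- the indices $a$ and $b$ are constant;
- all coordinates of $\alpha(s)$ and $\beta(s)$ have modulus at most $l$;
- each of $\alpha_a(s)$ and $\beta_b(s)$ varies by at most $\kappa$;
- the piece has diameter at most $\kappa/l$.

Fix $s_0$ in a piece, and take $\lambda:=\alpha_a(s_0)$ and $\mu:=\beta_b(s_0)$. For distinct $s,t$ in that piece, (4) holds for $\alpha(s)$, $\beta(t)$ and $r=|s-t|$. By Proposition 4, neither $s-t$ nor $t-s$ has argument within $\varphi$ of $\theta$. Hence the piece lies on a Lipschitz graph over the line perpendicular to $e^{i\theta}$.

(ii) All implied constants will depend only on $m$, $n$ and $R$. After splitting $E$ into $O(1)$ parts, we may assume that its diameter is at most $1$. By compactness, the maximum norms of $\alpha(s)$ and $\beta(s)$ are bounded below by a positive constant. We rescale these vectors to have maximum norm one, and obtain

$$\Phi(\alpha(s),\beta(t),s-t)\ge-M_0\delta^N\qquad(s,t\in E)\tag{5}$$

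for some $M_0=O(1)$.

*Step 1: classes.* Put $\varepsilon:=\kappa/4$. Partition the closed unit disc into the cell $\{|\zeta|\le\varepsilon\delta^N\}$ and $O(\log(1/\delta))$ annular sectors, in each of which any two points satisfy $|\zeta-\zeta'|\le\varepsilon|\zeta'|$. We can do this so that only $O(1)$ cells meet the unit circle.

Classify $s\in E$ according to the cells containing the $m+n$ coordinates of $\alpha(s)$ and $\beta(s)$. One coordinate of each vector lies on the unit circle, and $m+n-2=N-1$. So there are $O((\log(1/\delta))^{N-1})$ classes. It remains to cover one class $E'$ by $O(1/\delta)$ sets of diameter at most $\delta$.

Fix $s_0\in E'$, and write $\alpha^0:=\alpha(s_0)$ and $\beta^0:=\beta(s_0)$. For $\delta\le r\le1$, let

$$U(r):=\max_j|\alpha_j^0|r^j\ge r^{m-1},\qquad V(r):=\max_k|\beta_k^0|r^k\ge r^{n-1}.$$

Both numbers are at least $\delta^N$. For $s\in E'$ we have $|\alpha_j(s)-\alpha^0_j|\le\varepsilon|\alpha_j^0|+2\varepsilon\delta^N$, and likewise for $\beta$. Therefore

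$$|\alpha_j(s)-\alpha_j^0|r^j\le3\varepsilon U(r),\qquad|\beta_k(s)-\beta_k^0|r^k\le3\varepsilon V(r).\tag{6}$$

*Step 2: scales.* For any two nonzero coordinates $\alpha^0_j,\alpha^0_k$ with $j\ne k$, the numbers $r>0$ satisfying

$$\varepsilon<\frac{|\alpha_j^0|r^j}{|\alpha_k^0|r^k}<\frac1\varepsilon$$

form an open interval whose endpoints have ratio at most $\varepsilon^{-2}$. Take all these intervals, the corresponding ones for $\beta^0$, and the interval $(\delta,M_1\delta)$, where $M_1>1$ is a constant with $M_1^N>4N!M_0$. Their endpoints cut $[\delta,1]$ into $O(1)$ closed intervals $[r_1,r_2]$.

We claim that, for each such $[r_1,r_2]$, any subset of $E'$ of diameter at most $r_2$ can be split into $O(r_2/r_1)$ sets of diameter at most $r_1$. This is clear if $[r_1,r_2]$ meets one of the open intervals, for then $r_2/r_1=O(1)$.

Otherwise $r_1\ge M_1\delta$, and there are indices $a,b$ such that, throughout $[r_1,r_2]$,

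$$|\alpha_j^0|r^j\le\varepsilon|\alpha_a^0|r^a\quad(j\ne a),\qquad|\beta_k^0|r^k\le\varepsilon|\beta_b^0|r^b\quad(k\ne b).$$

Together with (6), this gives (4) with $\lambda=\alpha_a^0$ and $\mu=\beta_b^0$. Let $\theta$ be as in Proposition 4. If $s,t\in E'$, $r=|s-t|\in[r_1,r_2]$, and $s-t$ had argument within $\varphi$ of $\theta$, then

$$\Phi(\alpha(s),\beta(t),s-t)\le-\frac{rU(r)V(r)}{4N!}\le-\frac{r^N}{4N!}<-M_0\delta^N,$$

contrary to (5).

Now cut the given subset into $O(r_2/r_1)$ parts by strips parallel to $e^{i\theta}$ of width $r_1\sin\varphi$. If two points of one part were more than $r_1$ apart, one of their two differences would have argument within $\varphi$ of $\theta$. We have just excluded this, so the claim holds.

*Step 3: counting.* Apply the claim to the intervals in turn, from $1$ down to $\delta$. There are $O(1)$ intervals, and the ratios $r_2/r_1$ have product $1/\delta$. We obtain $O(1/\delta)$ sets, as required. □

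**Theorem 1** *Let $C\subseteq\mathbb R^n$ and $D\subseteq\mathbb R^m$ be nonempty closed convex sets, and let $T\in L(\mathbb R^n,\mathbb R^m)$.*

*(i) The set $\{z\in\mathbb C:T+H(z)\text{ is not stable}\}$ is closed and is covered by countably many Lipschitz graphs. In particular, its complement is open, dense and of full measure.*

*(ii) For $R,\sigma>0$ and $0<\delta\le1/2$, the set*

$$\{z:|z|\le R,\ \rho(T+\sigma H(z))<\sigma\delta^N\}$$

*is covered by at most $M\delta^{-1}(\log(1/\delta))^{N-1}$ sets of diameter at most $\delta$. Hence its area is at most $M\delta(\log(1/\delta))^{N-1}$. The constant $M$ depends only on $m$, $n$ and $R$.*

*Both assertions also hold with $\rho$ replaced by the distance to $\Sigma(K,Q)$, for any closed convex cones $K$ and $Q$.*

**Proof:** The zero set of a distance function is closed. So, by Proposition 1, it suffices to treat the distance to $\Sigma:=\Sigma(K,Q)$.

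If $E:=\{z:T+H(z)\in\Sigma\}$, then $(H(s))_{s\in E}$ is linked by Proposition 2, and Lemma 1(i) gives (i).

For each $s$ in the set in (ii), choose $S_s\in\Sigma$ with $\|S_s-T-\sigma H(s)\|<\sigma\delta^N$. The family $(S_s)$ is linked, and the vectors that link it satisfy $\langle y_s,(H(s)-H(t))x_t\rangle\ge-2\delta^N$. Now apply Lemma 1(ii). □

We do not claim that the exponent $N$ or the logarithmic factor is optimal. Because the bound is uniform, a fixed finite list of perturbations already contains a good one.

**Corollary 1** *There are points $z_1,\dots,z_k$ in the unit disc and $c>0$, depending only on $m$ and $n$, such that $(H(z_1),\dots,H(z_k))$ is not linked, and*

$$\max_j\rho(T+\sigma H(z_j))\ge c\sigma\qquad\text{for all }C,\ D,\ T\text{ and }\sigma>0.$$

**Proof:** Take the points of $2\delta(\mathbb Z+i\mathbb Z)$ in the unit disc. Their number is of order $\delta^{-2}$, and a set of diameter $\delta$ contains at most one of them. For small $\delta$, Lemma 1(ii) and Theorem 1(ii) give the two assertions, with $c=\delta^N$. □

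Thus every ball in $L(\mathbb R^n,\mathbb R^m)$ contains a ball of proportional radius consisting of stable mappings. This recovers the theorems of [3, 4, 6].

Next we return to duality. The cone, the right-hand side and the objective are left unchanged.

**Corollary 2** *Let $A\in L(\mathbb R^n,\mathbb R^m)$. Each of the following holds for all $S$ in a neighbourhood of $A+H(z)$, provided $z$ lies outside a closed set, depending on the data, that is covered by countably many Lipschitz graphs.*

*(i) For a given closed convex cone $K\subseteq\mathbb R^m$, identity (1) holds with $S$ in place of $A$.*

*(ii) For a given closed convex cone $K\subseteq\mathbb R^n$ and given $b\in\mathbb R^m$ and $c\in\mathbb R^n$,*

$$\inf\{\langle c,x\rangle:x\in K,\ Sx=b\}=\sup\{\langle b,y\rangle:c-S^*y\in K^+\},$$

*and both extrema are attained when this value is finite.*

**Proof:** The transpose of $H(z)$ is the same matrix with $m$ and $n$ interchanged. So (i) follows from Theorem 1 applied to $A^*$ and $K^+$.

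For (ii), let $K_c:=\{x\in K:\langle c,x\rangle\le0\}$. By Theorem 1, it suffices to consider $S$ outside both $\Sigma(K,-\mathbb R_+b)$ and $\Sigma(K_c,\{0\})$. We use (3) for each pair in turn.

If $S(K)-\mathbb R_+b=\mathbb R^m$, separation shows that $b\in\operatorname{int}S(K)$. The primal value, as a convex function of the right-hand side, is then either $-\infty$ at $b$ or has a subgradient there. In the first case weak duality gives equality. In the second, the subgradient is a dual solution with the same value.

The alternative is that no nonzero $x\in K$ has $Sx\in\mathbb R_+b$. Then $K\cap\ker S=\{0\}$. Hence $S(K)$ is closed and $S^*(\mathbb R^m)+K^+=\mathbb R^n$, so the dual is feasible. If $b=0$, both values are $0$ and are attained. If $b\ne0$, separating $b$ from $S(K)$ shows that both values are $+\infty$.

It remains to prove primal attainment when the value is finite. If $K_c\cap\ker S=\{0\}$, the primal sublevel sets are compact. Otherwise $S(K_c)=\mathbb R^m$. Were there $x\in K$ with $\langle c,x\rangle<0$, we could choose $x'\in K_c$ with $Sx'=-Sx$, and the objective would be unbounded below in the direction $x+x'$. So $c\in K^+$, and any $x\in K_c$ with $Sx=b$ is optimal. □

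## 5 Sharpness

Let $2\le m<n$, and consider a $C^{1,1}$ family of surjections $T_t$, with $t$ in an open subset of $\mathbb R^d$. Locally, we may permute coordinates and multiply on the left by the inverse of an $m\times m$ block to obtain

$$T_t(u,v)=v-A(t)u,\qquad(u,v)\in\mathbb R^{n-m}\times\mathbb R^m.\tag{7}$$

This does not affect the closedness of images, and $A$ is $C^2$ if the family is. Given functions $u(t)\in\mathbb R^{n-m}$ and $y(t)\in\mathbb R^m$, put

$$F(s,t):=\langle y(s),(A(t)-A(s))u(t)\rangle.$$

**Lemma 2** *Let $Z$ be a compact set of parameters on which $A$, $u$ and $y$ are Lipschitz and $u,y$ do not vanish. Suppose that $F(s,t)\ge c\|s-t\|^2$ on $Z\times Z$, with $c>0$. Then for each $t_0\in Z$ there is a closed convex cone $K$ such that $T_s(K)$ is not closed for any $s\in Z$ near $t_0$.*

**Proof:** Let $x(t)$ and $\xi(t)$ be the unit vectors in the directions of $(u(t),A(t)u(t))$ and $T_t^*y(t)$. They are Lipschitz in $t$, and $T_tx(t)=0$. Also $\langle\xi(s),x(t)\rangle\ge c'\|s-t\|^2$ for some $c'>0$. Replace $Z$ by a compact relative neighbourhood of $t_0$ on which $\|x(t)-x(t_0)\|\le1/2$.

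For $0<r<1/4$, let $B_t$ be the closed ball with centre $x(t)+r\xi(t)$ and radius $r$. The convex hull of these balls is compact and omits $0$, so it generates a closed convex cone $K$. If $r$ is small enough, then for $s\ne t$,

$$\min_{w\in B_t}\langle\xi(s),w\rangle=\langle\xi(s),x(t)\rangle-\tfrac r2\|\xi(s)-\xi(t)\|^2>0.$$

On $B_s$ the minimum is $0$, attained only at $x(s)$. Hence $K\cap\xi(s)^\perp=\mathbb R_+x(s)$, and so $T_s(K)\cap y(s)^\perp=\{0\}$.

Since $m\ge2$, there is $w$ with $0\ne T_sw\perp y(s)$; in particular $w\perp\xi(s)$. For each $\varepsilon>0$, the point $x(s)+\tau(w+\varepsilon\xi(s))$ lies in $B_s$ for small $\tau>0$. Thus $T_s(w+\varepsilon\xi(s))\in T_s(K)$. So $T_sw$ belongs to the closure of $T_s(K)$, but not to $T_s(K)$. □

**Lemma 3** *Let $A$ be $C^{1,1}$ near $0\in\mathbb R^d$, and put $A_j:=\partial_jA(0)$. Suppose that $\langle y_0,A_ju_0\rangle=0$ for all $j$, and that each of the families $(A_ju_0)_j$ and $(A_j^*y_0)_j$ is linearly independent. Then there is a closed convex cone $K$ such that $T_t(K)$ is not closed for any $t$ near $0$.*

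**Proof:** Put $Bh:=\sum_jh_jA_j^*y_0$, and let $\Lambda$ be a Lipschitz constant for $DA$ near $0$. As $B$ is injective, we can choose $\lambda$ with $\lambda\|Bh\|^2>\Lambda\|y_0\|\|u_0\|\|h\|^2$ for all $h\neq0$.

Let $u(t):=u_0+\lambda Bt$, and let $y(t)$ be the projection of $y_0$ onto the orthogonal complement of the vectors $\partial_jA(t)u(t)$. Then $y$ is Lipschitz near $0$, and $y(0)=y_0$. With $h:=t-s$, Taylor's formula gives

$$F(s,t)\ge\lambda\langle y(s),DA(s)[h]Bh\rangle-\tfrac\Lambda2\|y(s)\|\|u(t)\|\|h\|^2.$$

At $s=0$ the first term is $\lambda\|Bh\|^2$. By continuity, $F(s,t)\ge c\|h\|^2$ for some $c>0$ and all $s,t$ near $0$. Lemma 2 applies. □

**Theorem 2** *Let $2\le m<n$.*

*(i) Suppose that $n\ge4$, and let $t\mapsto T_t$ be a $C^{1,1}$ curve of surjections on an open interval. Then there is a closed convex cone $K$ such that $T_t(K)$ fails to be closed for a set of $t$ of positive measure. If the curve is $C^2$, this set can be taken to contain an open interval.*

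*(ii) Suppose that $1\le d<\min(m,n-m)$. Let (7) be a $C^{1,1}$ family near $0\in\mathbb R^d$ whose derivative $DA(0)$ lies outside a certain proper algebraic set. Then there is a closed convex cone $K$ such that $T_t(K)$ is not closed for any $t$ near $0$.*

**Proof:** (i) We work in the form (7). Suppose first that $A'(t_0)$ has rank at least two for some $t_0$. Choose $u_0$ with $A'(t_0)u_0\ne0$, and a nonzero $y_0$ in the range of $A'(t_0)$ orthogonal to $A'(t_0)u_0$. Then Lemma 3 applies at $t_0$.

Next, suppose that $A'(t)u_0$ vanishes on an interval, for some $u_0\neq0$. Then the kernels there contain a common nonzero vector $(u_0,A(t_0)u_0)$. Example 1 applies with this vector as $x_0$, with $W=\{0\}$ and with $x_1,x_2\in\{0\}\times\mathbb R^m$.

In the remaining cases, on a subinterval, $A'(t)$ has rank one and $A'(t)u_0\neq0$ for some fixed $u_0$. Then $A'=ab^*$, where $a:=A'u_0/\|A'u_0\|$ and $b:=(A')^*a$. The functions $a$, $b$ and $e:=b/\|b\|$ are Lipschitz, and are $C^1$ if the curve is $C^2$. Also $\langle b,u_0\rangle>0$.

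If $a$ is constant and $m\ge3$, use Example 1 with $x_0=(u_0,A(t_0)u_0)$, $W=\mathbb R(0,a)$ and $x_1,x_2\in\{0\}\times\mathbb R^m$. If $m=2$ and $e$ is constant, then $n-m\ge2$ provides a nonzero vector orthogonal to $e$, and we are in the case of a common kernel vector. So we may assume that either $a$ or $e$ is nonconstant.

We shall choose Lipschitz functions $u,y$ with $\langle y,A'u\rangle\equiv0$. At every $s$ where $a$, $b$ and $u$ are differentiable, we then have

$$F(s,t)=G(s)(t-s)^2+o((t-s)^2),\qquad G:=\tfrac12\langle y,A''u\rangle+\langle y,A'u'\rangle.$$

Let $f$ be a constant vector, to be chosen shortly.

- If $a$ is nonconstant, take $u:=u_0$ and $y:=f-\langle f,a\rangle a$. Then $G=\tfrac12\langle b,u_0\rangle\langle f,a'\rangle$.
- If $a$ is constant and $e$ is not, take $y:=a$ and $u:=f-\langle f,e\rangle e$. Differentiating $\langle b,u\rangle=0$ gives $G=-\tfrac12\langle b',u\rangle=-\tfrac12\|b\|\langle f,e'\rangle$.

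In either case, a suitable $f$ makes $G>0$ on a set of positive measure, and $u,y$ are nonzero at the points of this set. Choose a compact interval $J$ on which $u,y$ do not vanish and which meets this set in positive measure. If the curve is $C^2$, then $G$ is continuous, and we arrange that $G>0$ throughout $J$.

The closed sets

$$Z_l:=\{s\in J:F(s,t)\ge(t-s)^2/l\text{ for all }t\in J\text{ with }|t-s|<1/l\},\qquad l\in\mathbb N,$$

cover $J\cap\{G>0\}$. So some $Z_l$ has positive measure. In the $C^2$ case, some $Z_l$ has an interior point, by Baire's theorem. Let $t_0$ be a density point of $Z_l$, or an interior point in the $C^2$ case. Now apply Lemma 2 to $Z_l\cap[t_0-1/(3l),t_0+1/(3l)]$.

(ii) Let $y_0$ be the first coordinate vector. Form a $d\times(d+1)$ matrix from the first $d+1$ entries of the first rows of $A_1,\dots,A_d$. Let $u_0$ consist of its signed maximal minors, followed by zeros. Then $\langle y_0,A_ju_0\rangle=0$ for all $j$.

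The determinant formed from coordinates $2,\dots,d+1$ of $A_1u_0,\dots,A_du_0$ is a polynomial in $DA(0)$. It is not identically zero, because $u_0$ does not depend on rows $2,\dots,d+1$ of the $A_j$. Where it is nonzero, the vectors $A_ju_0$ are independent. Moreover $u_0\ne0$ there, so the first rows $A_j^*y_0$ are independent too. Lemma 3 applies. □

Given any curve $P$, we can choose $T$ so that $T+P(t)$ is surjective on an interval. So, when $2\le m<n$ and $n\geq4$, no $C^2$ curve can replace $H$ even in the density statement of Theorem 1. Some restriction on the dimensions is necessary. If $m=1$ or $n\le2$, every linear image of a closed convex cone is closed. If $m\ge n$ and $S$ is injective, then $T+tS$ is injective for all but finitely many $t$.

We finish by showing that both smoothness assumptions in Theorem 2(i) are exact. For a continuous function $f=(u,v):[0,1]\to\mathbb R^{m-1}\times\mathbb R^{n-1}$, define

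$$P_f(t):=\int_0^t\binom1{u(r)}\binom1{v(r)}^{*}dr.$$

**Lemma 4** *There are a smooth function $g$ with $g(0)=g(1)=0$ and nondegenerate compact intervals $J_1,\dots,J_k\subset(0,1)$ such that $(P_g(t_1),\dots,P_g(t_k))$ is not linked whenever $t_j\in J_j$ for all $j$.*

**Proof:** By Corollary 1 there is a tuple $(S_1,\dots,S_k)$ that is not linked. By Proposition 2, we may perturb, scale, translate and reorder it so that its top left entries satisfy $0<\tau_1<\dots<\tau_k<1$. Put $S_0:=0$ and $\tau_0:=0$.

On $(\tau_{j-1},\tau_j)$, take the coordinates of $u$ to be nonzero smooth functions with disjoint compact supports, whose integrals are the remaining entries of the first column of $S_j-S_{j-1}$. These functions and the constant $1$ are linearly independent. Hence $\psi\mapsto\int\psi\binom1u$ maps the smooth compactly supported functions on this interval onto $\mathbb R^m$. We can therefore choose such functions as the coordinates of $v$ so as to produce the other columns of $S_j-S_{j-1}$.

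Let $g:=(u,v)$, extended by zero. Then $P_g(\tau_j)=S_j$ for all $j$. By Proposition 2(iii), small intervals $J_j$ around the $\tau_j$ have the required property. □

**Theorem 3** *(i) There is a $C^{1,1}$ curve $P:[0,1]\to L(\mathbb R^n,\mathbb R^m)$ with $P(0)=0$ such that, for all $C$, $D$ and $T$, the set $\{t:T+P(t)\text{ is stable}\}$ is open and dense in $[0,1]$.*

*(ii) Let $\omega:[0,1]\to[0,\infty)$ be continuous and increasing, with $\omega(0)=0$ and $\omega(h)/h\to\infty$ as $h\downarrow0$. There is a $C^1$ curve $P$ with $P(0)=0$ and $\|P'(s)-P'(t)\|=O(\omega(|s-t|))$ such that, for all $C$, $D$ and $T$, this set is open and has full measure.*

**Proof:** Call an interval $[c,c+\ell]\subseteq[0,1]$ *good for* $f$ if no tuple $(P_f(c+\ell t_j))_j$ with $t_j\in J_j$ is linked. We use three facts.

(a) For a fixed interval, being good is an open condition on $f$ in the uniform norm. This follows from Proposition 2(iii) and compactness of the $J_j$.

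(b) The interval is good if $f(c+\ell t)=f_0+\lambda g(t)$ for $t\in[0,1]$, with $f_0$ constant and $\lambda\ne0$. Indeed, in this case $P_f(c+\ell t)=P_f(c)+YP_g(t)X$ for some invertible $X,Y$, and Proposition 2(ii) applies.

(c) If the interval is good, then for any $C$, $D$ and $T$, the mapping $T+P_f(t)$ is stable throughout one of the intervals $c+\ell J_j$. Otherwise, choosing an unstable parameter in each would give a linked tuple, by Propositions 1 and 2.

(i) The $1$-Lipschitz functions $f$ form a complete metric space under the uniform norm. For an open interval $I\subset(0,1)$, consider the set of $f$ for which some subinterval of $I$ is good. This set is open by (a).

To see that it is dense, let $\Lambda\ge1$ be a Lipschitz constant for $g$. Given $f$ and a short interval $[c,c+\ell]\subset I$, define

$$\tilde f(t):=\begin{cases}f(t),&t\le c,\\f(c)+\frac\ell\Lambda\, g\big(\frac{t-c}\ell\big),&c\le t\le c+\ell,\\f(t-\ell),&t\ge c+\ell.\end{cases}$$

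Then $\tilde f$ is $1$-Lipschitz, $\|\tilde f-f\|_\infty\le2\ell$, and $[c,c+\ell]$ is good for $\tilde f$ by (b). By Baire's theorem, there is an $f$ for which every interval with rational endpoints contains a good subinterval. By (c), we may take $P:=P_f$.

(ii) Let $\mathcal X$ be the Banach space obtained by closing the Lipschitz functions in the norm

$$\|f\|_\infty+\sup_{s\ne t}\frac{\|f(s)-f(t)\|}{\omega(|s-t|)}.$$

Let $\mathcal G_l$ consist of those $f\in\mathcal X$ for which there is an integer $\nu\ge l$ such that the left half of each interval $[j/\nu,(j+1)/\nu]$, $0\le j<\nu$, is good. This set is open by (a).

Given a Lipschitz function $f$, define $f_\nu(t):=f(j/\nu)+g(2(\nu t-j))/\nu$ on the left half of $[j/\nu,(j+1)/\nu]$. On the right half, interpolate affinely from $f(j/\nu)$ to $f((j+1)/\nu)$. By (b), $f_\nu\in\mathcal G_l$ for $\nu\ge l$. The functions $f_\nu-f$ have uniformly bounded Lipschitz constants and tend uniformly to zero. Since $h/\omega(h)\to0$, they tend to zero in $\mathcal X$. So $\mathcal G_l$ is dense.

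Choose $f\in\bigcap_l\mathcal G_l$ and put $P:=P_f$. Its derivative has the required modulus of continuity. By (c), for arbitrarily large $\nu$, every interval $[j/\nu,(j+1)/\nu]$ contains an interval of stable parameters of length at least $\min_r|J_r|/(2\nu)$. The closed set of unstable parameters therefore has no density point, and so has measure zero. □
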